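# Performance Bounds Linear in the Horizon for λ Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate λ Policy Iteration on finite Markov Decision Processes. Scherrer (2007) bounded its asymptotic loss by $\gamma/(1-\gamma)^2$ times the approximation error, for every $\lambda$. We show that for every $\lambda<1$, with no change to the algorithm, one factor $1/(1-\gamma)$ can be replaced by $3L(1-\lambda)^{-L}$. Here $L=O(\kappa\log\frac{2\kappa}{1-\lambda})$, and $\kappa$ is a forgetting time of the dynamics. It is finite if the optimal policy is ergodic, and it is at most quadratic in the mixing time of the stationary policies. The new factor has no other dependence on the discount factor or the number of states, and the bound extends to the average reward. For $\lambda$ bounded away from $0$, the exponent $L$ is optimal up to its logarithmic factor. No such improvement holds for Policy Iteration, or for Modified Policy Iteration with any number $m\ge2$ of backups: their loss stays quadratic in the horizon on one 24-state problem in which all stationary policies mix.

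## 1. Introduction

λ Policy Iteration (Bertsekas and Ioffe, 1996) is a family of dynamic programming algorithms that runs from Value Iteration, at $\lambda=0$, to Policy Iteration, at $\lambda=1$. The main theorem of Scherrer (2007) says that errors of size $\epsilon$ in its iterations cause an asymptotic loss of order at most $\epsilon/(1-\gamma)^2$. The same bound was later proved for Modified Policy Iteration, the other classical interpolation between these two algorithms.

Values are only of order $1/(1-\gamma)$, so this bound says nothing once $\gamma$ is close to 1. It is also the same for all the algorithms just named. Scherrer (2007) ends by asking whether the choice of $\lambda$ can be related to intrinsic properties of the problem.

We address both points. If the dynamics forgets its initial condition, in a weak sense defined below, then the loss of λ Policy Iteration is linear in the horizon for every $\lambda<1$. For a fixed $\lambda>0$ the constant is exponential in the forgetting time, and we show that it has to be. Under the same assumption, Policy Iteration and Modified Policy Iteration can remain quadratic. The two interpolations therefore have different worst-case behaviour.

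Section 2 sets up the framework and reviews the known bounds. Section 3 recalls λ Policy Iteration and the theorem that we improve. Section 4 defines the forgetting time and states the lemmas behind the analysis. Section 5 contains the performance bound, and Section 6 the lower bounds. The remaining proofs are in the appendices.

**Notations.** Functions on a finite set $X$ are treated as vectors, and scalars as constant vectors. Inequalities between vectors are componentwise. For a distribution $\nu$ and $1\le p<\infty$, we write $\nu u=\sum_x\nu(x)u(x)$, $\|u\|_{p,\nu}=(\nu|u|^p)^{1/p}$, and
$$\operatorname{sp}(u)=\max u-\min u,\qquad \operatorname{sp}_{p,\nu}(u)=2\min_{c\in\mathbb R}\|u-c\|_{p,\nu}.$$
The **mixing time** of a stochastic matrix $P$ is the least $n\ge1$ such that $\operatorname{sp}(P^nu)\le\frac12\operatorname{sp}(u)$ for all $u$. Equivalently, any two rows of $P^n$ are within $1/2$ in total variation.

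## 2. Framework and Standard Algorithms

### 2.1 Markov Decision Processes

A Markov Decision Process (MDP) has a finite state space $X$, a finite action space, transition probabilities $P(y|x,a)$, rewards $r(x,a)$ and a discount factor $\gamma\in(0,1]$. Policies are stationary and deterministic. A policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $r^\pi$. We set
$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v,$$
and call $\pi$ **greedy** for $v$ when $T^\pi v=Tv$.

For $\gamma<1$, the value $v^\pi$ and the optimal value $v_*$ are the fixed points of $T^\pi$ and $T$. For $\gamma=1$, performance is measured by the average reward $J^\pi=\lim_n (T^\pi)^n0/n$. In that case we assume that $Tv_*=v_*+J_*$ has a solution with $J_*$ constant, as it does in unichain and in communicating MDPs (Puterman, 1994). In both cases we fix a policy $\pi_*$ greedy for $v_*$ and write $P_*=P^{\pi_*}$.

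The **concentration coefficient** $C(\nu)$ of Munos (2003, 2007) is the least $C$ such that $P(y|x,a)\le C\nu(y)$ for all $x,a,y$.

### 2.2 Value, Policy and Modified Policy Iteration

Modified Policy Iteration chooses $\pi_k$ greedy for $v_{k-1}$ and sets $v_k=(T^{\pi_k})^mv_{k-1}+\epsilon_k$, where $\epsilon_k$ is an approximation error. Value Iteration is the case $m=1$ and Policy Iteration the case $m=\infty$.

**Bounds for general MDPs.** For every $m$, the asymptotic loss is at most $\frac{2\gamma}{(1-\gamma)^2}\sup_k\|\epsilon_k\|_\infty$ (Bertsekas and Tsitsiklis, 1996; Scherrer et al., 2012). This is tight over the class of all MDPs (Lesner and Scherrer, 2013). Bounds linear in the horizon have been obtained by changing the method. One can return a non-stationary policy (Scherrer and Lesner, 2012), or switch actions only when a known error level certifies an improvement (Weisz et al., 2022). These results need no mixing assumption, but they do not apply to the greedy policies of the standard algorithms.

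**Bounds under ergodicity.** Exact Value Iteration contracts in span when all products of transition matrices of some fixed length do (Puterman, 1994, Section 8.5; see also Lee, 2026). It also does so when the optimal policy is unique, irreducible and aperiodic (Mustafin et al., 2024). Van der Wal (1981) proved convergence of exact Modified Policy Iteration for the average reward, under chain assumptions and with positive diagonal transition probabilities.

The closest result with errors is due to Murthy et al. (2023), and concerns Policy Iteration. If every $P^\pi$ is irreducible with a positive diagonal, then
$$\limsup_k\,(J_*-J^{\pi_k})\le \frac{2\sup_k\|\epsilon_k\|_\infty}{\mu_{\min}},$$
where $\mu_{\min}$ is the smallest stationary probability over all states and policies. This constant is at least $2|X|$, however fast the chains mix. We know of no earlier error bound for $0<\lambda<1$ that remains informative for the average reward.

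## 3. λ Policy Iteration

Starting from any $v_0$, the algorithm computes
$$\pi_k\text{ greedy for }v_{k-1},\qquad w_k=(1-\lambda)\sum_{j\ge0}\lambda^j(T^{\pi_k})^{j+1}v_{k-1},\qquad v_k=w_k+\epsilon_k .$$
The errors are arbitrary, and so is the choice among greedy policies. Write $T_k=T^{\pi_k}$ and $P_k=P^{\pi_k}$. When $\lambda\gamma<1$, the vector $w_k$ is the unique solution of
$$w_k=T_k\big((1-\lambda)v_{k-1}+\lambda w_k\big).\tag{1}$$
This equation also defines the algorithm for $\lambda=1$ and $\gamma<1$.

**Proposition 1 (Performance of approximate λ Policy Iteration; Scherrer, 2007).** *For $\gamma<1$ and every $\lambda$,*
$$\limsup_{k\to\infty}\|v_*-v^{\pi_k}\|_\infty\le\frac{\gamma}{(1-\gamma)^2}\,C(\nu)^{1/p}\limsup_{k\to\infty}\operatorname{sp}_{p,\nu}(\epsilon_k).$$

We measure an error by its effect on one backup:
$$\eta(\epsilon)=\max_{x,a,x',a'}\sum_y\big(P(y|x,a)-P(y|x',a')\big)\epsilon(y).$$
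Clearly $\eta(\epsilon)\le\operatorname{sp}(\epsilon)$. A difference $\Delta$ of two transition distributions has sum zero, and satisfies $\sum_y|\Delta(y)|\le2$ and $|\Delta|\le C(\nu)\nu$. For every constant $c$, Hölder's inequality then gives $\sum_y\Delta(y)\epsilon(y)\le2^{1-1/p}C(\nu)^{1/p}\|\epsilon-c\|_{p,\nu}$. Hence
$$\eta(\epsilon)\le\big(C(\nu)/2\big)^{1/p}\operatorname{sp}_{p,\nu}(\epsilon).\tag{2}$$

## 4. Overview of the Analysis and Main Proof Ideas

### 4.1 The Forgetting Time

Call a sequence of vectors $g_0,g_1,\dots$ **admissible** if
$$P_*g_j\le g_{j+1}\le\max_\pi P^\pi g_j\qquad\text{for all }j.$$
These are the usual two inequalities for the error of exact Value Iteration, with the discount removed. Along such a sequence the maximum never increases and the minimum never decreases.

The **forgetting time** $\kappa$ is the least $n\ge1$ such that $\operatorname{sp}(g_n)\le\frac12\operatorname{sp}(g_0)$ for every admissible sequence. It is infinite if there is no such $n$. It depends only on the transition probabilities and on $\pi_*$. Each of three familiar assumptions makes it finite (Appendix B).

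**Proposition 2 (Bounds on the forgetting time).**

1. *If every product of $n$ matrices of the form $P^\pi$ halves the span, then $\kappa\le n$.*
2. *If every $P^\pi$ has mixing time at most $\tau$, then $\kappa\le5400\,\tau^2$.*
3. *If $P_*$ has mixing time $\tau_*$ and stationary distribution $\mu_*$, and $C=C(\mu_*)$, then $\kappa\le\lceil4C\rceil\lceil\log_24C\rceil\,\tau_*$.*

By the third bound, $\kappa$ is finite whenever $P_*$ is irreducible and aperiodic, whatever the other policies do.

### 4.2 Why Contraction Is Not Enough

For $\lambda=0$, a bound linear in the horizon follows quickly from the definition of $\kappa$. Our subject is the range $0<\lambda<1$, where the update need not be a contraction in any norm (Scherrer, 2007). Section 6 shows that mixing cannot compensate for this in an arbitrary multi-step evaluation, so the proof must use the geometric weights.

We follow the extreme component of the Bellman residual, as van der Wal (1981) and Murthy et al. (2023) do. The new step concerns the gap between the residual and its largest possible value. With geometric weights, this same gap controls how far the update departs from a step of Value Iteration, up to a constant vector. Subtracting a growing multiple of the gap from the iterates cancels that departure. The forgetting time can then be applied to the corrected sequence.

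### 4.3 The Componentwise Analysis

Suppose that $\eta(\epsilon_k)\le\eta$ for all $k$. Adding a constant to an error shifts the later iterates by constants and does not affect which policies are greedy. We may therefore assume that
$$-\eta\le P^\pi\epsilon_k\le0\qquad\text{for all }\pi\text{ and }k.\tag{3}$$
We use the following quantities:

- the **correction** $\sigma_k=\gamma P_k(v_{k-1}-w_k)$;
- the **residual** $c_k=w_k-Tw_k$ and its maximum $B_k=\max c_k$;
- the **span** $S_k=\operatorname{sp}(w_k)$.

The first lemma is a form of the residual recursion of Scherrer (2007).

**Lemma 3.** *If $\lambda\gamma<1$ and (3) holds, then*
$$w_k=Tv_{k-1}-\lambda\sigma_k,\qquad c_k\le w_k-T_kw_k=(1-\lambda)\sigma_k,\tag{4}$$
$$\sigma_{k+1}\le\gamma P_{k+1}(c_k+\gamma\eta+\lambda\sigma_{k+1}).\tag{5}$$

The next three lemmas assume $\lambda<1$, condition (3), and
$$\gamma=1,\qquad r\le0,\qquad r^{\pi_*}=0.\tag{6}$$
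Section 5 reduces the general case to this one. In these lemmas $\kappa$ may be any integer at least as large as the forgetting time.

**Lemma 4.** *The residual grows slowly and bounds the loss:*
$$(1-\lambda)\sigma_{k+1}\le B_k+\eta,\qquad B_{k+1}\le B_k+\eta,\qquad -J^{\pi_{k+1}}\le B_k+\eta.$$
*Moreover, $B_k\ge0$.*

**Lemma 5.** *Let $q\ge1$ be an integer, $L=q\kappa$ and $\alpha=(1-\lambda)^L$. Then*
$$B_{k+L}\le(1-\alpha)B_k+\alpha2^{-q}S_k+L\eta.$$

**Lemma 6.** *Let $N=900\kappa^2$. Then*
$$S_{k+N}\le\frac78S_k+\frac{N(B_k+N\eta)}{1-\lambda}.$$

Lemmas 3–5 are proved in Appendix A, and Lemma 6 in Appendix B. In Lemma 5 the span carries the same factor $\alpha$ as the decrease of the residual. For this reason a logarithmic $q$ suffices to combine the two recursions, however small $\alpha$ is.

## 5. Performance Bounds for Approximate λ Policy Iteration

For $\lambda<1$ and $\kappa<\infty$, define
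$$L=\kappa\Big\lceil25+\log_2\frac{\kappa^4}{1-\lambda}\Big\rceil,\qquad K(\lambda,\kappa)=\frac{3L}{(1-\lambda)^L}.$$
In the other cases, set $K(\lambda,\kappa)=\infty$.

**Theorem 7 (Loss linear in the horizon).** *Consider any run of λ Policy Iteration, and let $\bar\eta=\limsup_k\eta(\epsilon_k)$. If $\gamma<1$, then*
$$\limsup_{k\to\infty}\|v_*-v^{\pi_k}\|_\infty\le\frac{\gamma}{1-\gamma}\min\Big\{\frac1{1-\gamma},\,K(\lambda,\kappa)\Big\}\,\bar\eta .$$
*If $\gamma=1$, $\lambda<1$ and $\kappa<\infty$, then*
$$\limsup_{k\to\infty}\|J_*-J^{\pi_k}\|_\infty\le K(\lambda,\kappa)\,\bar\eta .$$
*In both bounds, $\bar\eta$ may be replaced by $(C(\nu)/2)^{1/p}\limsup_k\operatorname{sp}_{p,\nu}(\epsilon_k)$.*

*Proof.* The last assertion is (2). For the others we may assume $\bar\eta<\infty$. In Steps 1 and 2, we fix $\eta>\bar\eta$, discard finitely many iterations, arrange (3), and let $\eta$ decrease to $\bar\eta$ at the end.

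*Step 1: the term $1/(1-\gamma)$.* This is the argument of Scherrer (2007), expressed with $\eta$. By (4) and (5),
$$(1-\lambda\gamma)\max\sigma_{k+1}\le\gamma(1-\lambda)\max\sigma_k+\gamma^2\eta.$$
Hence $\limsup_k\max\sigma_k\le\gamma^2\eta/(1-\gamma)$. Equation (4) also gives
$$v_*-w_{k+1}\le\gamma P_*(v_*-w_k)+\gamma\eta+\lambda\sigma_{k+1},\qquad w_k-v^{\pi_k}=(1-\lambda)(I-\gamma P_k)^{-1}\sigma_k.$$
The asymptotic loss is therefore at most
$$\frac1{1-\gamma}\Big(\gamma\eta+\frac{\gamma^2\eta}{1-\gamma}\Big)=\frac{\gamma\eta}{(1-\gamma)^2}.$$

*Step 2: the average reward.* Replace $r(x,a)$ by $r(x,a)+\sum_yP(y|x,a)v_*(y)-v_*(x)-J_*$, and $v_k$ by $v_k-v_*$. The result is a run with the same policies, whose errors have changed only by constants. All average rewards decrease by $J_*$, and (6) holds. We arrange (3) after this change.

Let $q=L/\kappa$, $\alpha=(1-\lambda)^L$ and $N=900\kappa^2$. Since $32\cdot900^2<2^{25}$, we have $2^q\ge32N^2/(1-\lambda)$. Put $\Phi_k=\max\{B_k,2^{1-q}S_k\}$. Lemmas 5 and 6 give
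$$B_{k+L}\le\Big(1-\frac\alpha2\Big)\Phi_k+L\eta,\qquad 2^{1-q}S_{k+N}\le\frac{15}{16}\Phi_k+\frac\eta{16}.$$
Let $\Psi_k=\max\{0,\Phi_k-2L\eta/\alpha\}$. For $k>\max\{L,N\}$ it follows that
$$\Psi_k\le\max\Big\{\Big(1-\frac\alpha2\Big)\Psi_{k-L},\ \frac{15}{16}\Psi_{k-N}\Big\}.\tag{7}$$
Thus $\Psi_k\to0$ and $\limsup_kB_k\le2L\eta/\alpha$. By Lemma 4, the asymptotic loss is at most $2L\eta/\alpha+\eta\le K(\lambda,\kappa)\eta$.

*Step 3: the term $K(\lambda,\kappa)$ for $\gamma<1$.* Fix a state $x_0$. Consider the undiscounted MDP that follows $P$ with probability $\gamma$ and otherwise restarts at $x_0$. Its operators are
$$\tilde T^\pi v=T^\pi v+(1-\gamma)v(x_0).$$
So $(v_k,\pi_k)$ is also a run in this MDP, with errors changed by constants. Measured with the new transition probabilities, these errors have size $\gamma\eta(\epsilon_k)$. The same identity shows that $v_*$ solves the new optimality equation, that $\pi_*$ is still greedy for it, and that $\pi$ has average reward $(1-\gamma)v^\pi(x_0)$.

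Let $(g_j)$ be admissible for the new MDP, and set $t_0=0$ and $t_{j+1}=\gamma t_j+(1-\gamma)g_j(x_0)$. Then $\gamma^{-j}(g_j-t_j)$ is admissible for the original MDP. The new forgetting time is therefore at most $\kappa$. Step 2 gives
$$\limsup_k\,(1-\gamma)\big(v_*(x_0)-v^{\pi_k}(x_0)\big)\le K(\lambda,\kappa)\gamma\bar\eta .$$
This holds for each of the finitely many states $x_0$. ∎

**Remark 8 (Relation with earlier bounds).** Theorem 7 is never weaker than Proposition 1. For fixed $\lambda<1$ and bounded $\kappa$, it gains a full power of the horizon. Unlike the bound of Murthy et al. (2023) for $\lambda=1$, it allows transient states and needs no self-loops. With Proposition 2(2), its constant depends only on $\lambda$ and the mixing time.

**Remark 9 (Choice of λ).** If $\lambda\le1/L$, then $K(\lambda,\kappa)\le12L=O(\kappa\log2\kappa)$. Thus $\lambda$ can be raised to the order of $1/(\kappa\log2\kappa)$ while the constant stays nearly linear in $\kappa$. For every $\lambda<1$, inequality (7) also shows that the effect of $v_0$ vanishes geometrically, at a rate that depends only on $\lambda$ and $\kappa$.

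## 6. Lower Bounds

The next result shows that the exponential growth of $K$ and the restriction to $\lambda<1$ are both necessary. It also shows that the theorem does not extend to Modified Policy Iteration. Here $\tau$ denotes the largest mixing time of a matrix $P^\pi$.

**Theorem 10 (Limits of the improvement).**

1. *For every $\lambda_0\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is an MDP with $\kappa,\tau\le n$ such that, for every $\lambda\in[\lambda_0,1)$ and every $\gamma<1$ close enough to 1, some $\epsilon>0$ and some run of λ Policy Iteration satisfy, for all $k$,*
$$\operatorname{sp}(\epsilon_k)\le\epsilon,\qquad\|v_*-v^{\pi_k}\|_\infty\ge(1-\lambda)^{-cn}\,\frac{\epsilon}{1-\gamma}.$$
2. *There is an MDP with 24 states, two actions and $\kappa,\tau<\infty$ with the following property. For every $m\in\{2,3,\dots,\infty\}$ there is $c>0$ such that, for every $\gamma<1$ close enough to 1, some $\epsilon>0$ and some run of Modified Policy Iteration satisfy, for all $k$,*
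$$\operatorname{sp}(\epsilon_k)\le\epsilon,\qquad\|v_*-v^{\pi_k}\|_\infty\ge\frac{c\,\epsilon}{(1-\gamma)^2}.$$

*Neither statement depends on how ties are broken.*

Both parts use one family of MDPs on a ring, described in Appendix C. A step in the value estimate travels round the ring, and the greedy policy closes an unprofitable loop just ahead of it. Random transitions blur the step, but multi-step evaluation sharpens it again. With at least two backups per iteration, the step is restored exactly. With geometric weights, a small part of the update uses a single backup many times in a row. That part lags behind, and the errors must pay for it.

## 7. Conclusion and Future Work

On MDPs with a finite forgetting time, approximate λ Policy Iteration has a loss linear in the horizon for every $\lambda<1$. Policy Iteration and Modified Policy Iteration with $m\ge2$ do not share this property. For fixed $\lambda\in(0,1)$ and $\gamma\to1$, the worst-case constant lies between $(1-\lambda)^{-\Omega(\kappa)}$ and $(1-\lambda)^{-O(\kappa\log\kappa)}$.

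We have not optimized the numerical constants, and the new term in Theorem 7 takes over only when the horizon exceeds $K(\lambda,\kappa)$. We do not know whether the logarithm in $L$ is needed. In terms of $\tau$ alone the gap is larger, since the exponent lies between the orders $\tau$ and $\tau^2\log\tau$. It would also be useful to have a matching lower bound when $\lambda$ tends to 0 as $\kappa$ grows.

# Appendices

## A. Proofs of Lemmas 3–5 (the residual)

### A.1 Proof of Lemma 3

Since $T_k$ is affine, (1) can be written either as $w_k=T_kv_{k-1}-\lambda\sigma_k$ or as $w_k=T_kw_k+(1-\lambda)\sigma_k$. Together with $T_kv_{k-1}=Tv_{k-1}$ and $T_kw_k\le Tw_k$, this proves (4). It follows that
$$\sigma_{k+1}=\gamma P_{k+1}(w_k+\epsilon_k-Tv_k+\lambda\sigma_{k+1}).$$
By (3), $P_{k+1}\epsilon_k\le0$ and $Tv_k\ge Tw_k-\gamma\eta$. This gives (5). ∎

### A.2 Proof of Lemma 4

Taking maxima in (5) gives the first inequality, and (4) then gives the second. They also give $T_{k+1}w_{k+1}\ge w_{k+1}-(B_k+\eta)$. Iterating $T_{k+1}$ yields $J^{\pi_{k+1}}\ge-(B_k+\eta)$. Finally, $r\le0$ implies $Tw_k\le\max w_k$, so $c_k\ge0$ at a maximizer of $w_k$. ∎

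### A.3 A comparison lemma

**Lemma 11.** *Suppose that $F_0=f_0$ and that, for all $j$,*
$$F_j\le f_j,\qquad f_{j+1}\ge P_*f_j,\qquad F_{j+1}\le\max_\pi P^\pi F_j.$$
*Then $\max F_{q\kappa}-\min f_{q\kappa}\le2^{-q}\operatorname{sp}(f_0)$ for every integer $q\ge1$.*

*Proof.* Let $g_0=f_0$ and $g_{j+1}=\max\{P_*g_j,F_{j+1}\}$, componentwise. By induction, $F_j\le g_j\le f_j$. Hence $F_{j+1}\le\max_\pi P^\pi g_j$, so $(g_j)$ is admissible. Therefore
$$\max F_{q\kappa}-\min f_{q\kappa}\le\operatorname{sp}(g_{q\kappa})\le2^{-q}\operatorname{sp}(f_0).\qquad∎$$

### A.4 Proof of Lemma 5

Renumber the iterations so that $k=0$. Define
$$\Gamma_j=\frac{B_0+j\eta}{1-\lambda},\qquad u_j=B_0+j\eta-c_j,\qquad m_{j+1}=\Gamma_{j+1}-\sigma_{j+1}\qquad(j\ge0).$$
By Lemma 4, $u_j\ge0$ and $m_{j+1}\ge0$. We also have
$$u_{j+1}\ge(1-\lambda)m_{j+1},\qquad m_{j+1}\ge P_{j+1}u_j.\tag{8}$$
The first inequality comes from (4). For the second, substitute $c_j+\eta=(1-\lambda)\Gamma_{j+1}-u_j$ and $\sigma_{j+1}\le\Gamma_{j+1}$ in the right side of (5).

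By (3) and (6),
$$P_*w_j-\eta\le Tv_j=T_{j+1}v_j\le P_{j+1}w_j.$$
Let $W_j=w_j+\lambda\sum_{i=1}^j\Gamma_i$. Since $w_{j+1}=Tv_j-\lambda\Gamma_{j+1}+\lambda m_{j+1}$, we obtain
$$P_*W_j-\eta\le W_{j+1}\le P_{j+1}W_j+\lambda m_{j+1}.\tag{9}$$

Now let $a_j=(1-\lambda)^{-j}-1$, so that $a_0=0$ and $(1-\lambda)a_{j+1}=a_j+\lambda$. Set
$$F_j=W_j-a_ju_j,\qquad f_j=W_j+j\eta.$$
Then $F_0=f_0=w_0$, $F_j\le f_j$ and $f_{j+1}\ge P_*f_j$. By (8) and (9),
$$F_{j+1}\le P_{j+1}W_j+\lambda m_{j+1}-(a_j+\lambda)m_{j+1}\le P_{j+1}W_j-a_jP_{j+1}u_j=P_{j+1}F_j.$$
Lemma 11 gives $\max F_L-\min f_L\le2^{-q}S_0$. Using $Tw_L\ge P_*w_L\ge\min w_L$, we get
$$c_L\le W_L-\min W_L=F_L+a_Lu_L-\min f_L+L\eta\le2^{-q}S_0+L\eta+a_L(B_0+L\eta-c_L).$$
Move $a_Lc_L$ to the left and divide by $1+a_L=1/\alpha$. This gives $c_L\le\alpha2^{-q}S_0+(1-\alpha)B_0+L\eta$. ∎

## B. Proofs of Lemma 6 and Proposition 2 (the span)

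### B.1 Contact times

Write $\Pr^\pi_x$ for the law of the chain $(X_t)$ with matrix $P^\pi$ started at $x$. Call an integer $n\ge1$ a **contact time** if $P_*^n$ halves the span and if, for all $U\subseteq X$, all policies $\pi$ and all states $x,y$,
$$\Pr\nolimits^\pi_x(X_0,\dots,X_n\in U)\le\tfrac12+\Pr\nolimits^{\pi_*}_y(X_t\in U\text{ for some }t\le n).\tag{10}$$

*The integer $\kappa$ is a contact time.* The sequence $(P_*^ju)$ is admissible, which gives the first condition. For (10), apply Lemma 11 with $q=1$ to
$$F_j(x)=\Pr\nolimits^\pi_x(X_0,\dots,X_j\in U),\qquad f_j(y)=\Pr\nolimits^{\pi_*}_y(X_t\in U\text{ for some }t\le j).$$

*If every $P^\pi$ has mixing time at most $\tau$, then $\tau$ is a contact time.* The first condition is clear. Let $\pi'$ agree with $\pi$ on $U$ and with $\pi_*$ elsewhere. The left side of (10) is at most
$$\Pr\nolimits^{\pi'}_x(X_\tau\in U)\le\tfrac12+\Pr\nolimits^{\pi'}_y(X_\tau\in U).$$
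The chain under $\pi'$ follows $\pi_*$ until it enters $U$, so (10) holds.

### B.2 Comparison with an implicit update

**Lemma 12.** *Let $n$ be a contact time, $N=900n^2$ and $\rho\in[0,1)$. Suppose that $F_0=f_0$, that $F_j\le f_j$ for $j\le N$, and that for $j<N$,*
$$f_{j+1}\ge P_*f_j,\qquad F_{j+1}\le\max_\pi P^\pi\big((1-\rho)F_j+\rho F_{j+1}\big).$$
*Then $\max F_N-\min f_N\le\frac78\operatorname{sp}(f_0)$.*

*Proof.* The sequence $\max F_j$ is nonincreasing and $\min f_j$ is nondecreasing. This settles the case $\operatorname{sp}(f_0)=0$. Otherwise, normalize so that $\min f_0=0$ and $\max f_0=1$. Replacing $f_j$ by $\min\{f_j,1\}$ preserves the hypotheses, so we assume $0\le f_j\le1$.

Let $\mu$ be a stationary distribution of $P_*$. The numbers $\mu f_j$ are nondecreasing. Moreover,
$$|P_*^iu-\mu u|\le\tfrac18\qquad\text{whenever }0\le u\le1\text{ and }i\ge3n.\tag{11}$$
If $\mu f_{864n^2}>1/4$, then (11) gives $\min f_N\ge1/8$, and the lemma follows.

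Otherwise, split the first $864n^2$ steps into $72n$ blocks of length $12n$. One block, starting at some $s$, satisfies
$$\mu f_s\le\tfrac14,\qquad\mu f_{s+12n}-\mu f_s\le\frac1{288n}.$$
Define
$$U=\{x:\ f_{s+i}(x)>\tfrac12\text{ for some }i\text{ with }3n<i\le11n\}.$$

*From some state, $\pi_*$ is unlikely to reach $U$.* For $0\le i\le12n$, let $h_i=f_{s+i}-P_*^if_s$. Then $h_i\ge0$, $h_{i+1}\ge P_*h_i$ and $\mu h_i\le1/(288n)$. For $0\le t\le n$, put
$$G_t=8\sum_{i=3n+1}^{11n+t}h_i.$$
By (11), $P_*^if_s\le3/8$ for $i\ge3n$, so $G_t\ge1$ on $U$. Also $G_t\ge0$ and $G_{t+1}\ge P_*G_t$. By induction, $G_t(y)$ is at least the probability that $\pi_*$ reaches $U$ from $y$ by time $t$. Since $\mu G_n\le8\cdot9n/(288n)=1/4$, this probability at $t=n$ is at most $1/4$ for some $y$.

*Every policy leaves $U$ quickly.* By (10), under any policy and from any state, the probability of staying in $U$ at times $0,\dots,n$ is at most $3/4$. The expected exit time from $U$ is thus at most $n\sum_{j\ge0}(3/4)^j=4n$.

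We use a standard fact about finite stochastic shortest path problems (Bertsekas and Tsitsiklis, 1996, Section 2.2). If all stationary deterministic policies terminate almost surely, then one of them is optimal from all states, and its value solves the Bellman equation. Applied to the maximal expected exit time $z$, this gives
$$0\le z\le4n,\qquad z=0\text{ off }U,\qquad P^\pi z\le z-1\text{ on }U\text{ for all }\pi.$$

*The maximum of $F$ decreases.* Put $\phi_i=1-(i-z)/(16n)$. We claim that $F_{s+3n+i}\le\phi_i$ for $0\le i\le8n$. This is clear for $i=0$. Assume it for some $i<8n$, and let $E=F_{s+3n+i+1}-\phi_{i+1}$.

Off $U$ we have $F_{s+3n+i+1}\le1/2\le\phi_{i+1}$, so $E\le0$. On $U$, for every $\pi$,
$$P^\pi\big((1-\rho)\phi_i+\rho\phi_{i+1}\big)\le P^\pi\phi_i\le\phi_{i+1},$$
so $E\le\rho\max E$. Since $\rho<1$, we conclude that $E\le0$ everywhere, which proves the claim.

Taking $i=8n$ gives $\max F_N\le3/4$, while $\min f_N\ge0$. ∎

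### B.3 Proof of Lemma 6

Renumber so that $k=0$, and let $\omega=(B_0+N\eta)/(1-\lambda)$. By (1), (3) and (6),
$$w_{j+1}\le P_{j+1}\big((1-\lambda)w_j+\lambda w_{j+1}\big).$$
For $j<N$, Lemma 4 gives $\sigma_{j+1}\le\omega$. Since $\eta\le(1-\lambda)\omega$, equation (4) gives
$$w_{j+1}\ge P_*w_j-\eta-\lambda\omega\ge P_*w_j-\omega.$$
Apply Lemma 12 with $n=\kappa$, $\rho=\lambda$, $F_j=w_j$ and $f_j=w_j+j\omega$. It yields $S_N-N\omega\le\frac78S_0$. ∎

### B.4 Proof of Proposition 2

Let $(g_j)$ be admissible.

1. We can write $g_{j+1}=Q_jg_j$, where row $x$ of $Q_j$ is a convex combination of the distributions $P(\cdot|x,a)$. Each $Q_j$ is then a convex combination of matrices $P^\pi$. So $Q_{n-1}\cdots Q_0$ is a convex combination of products that halve the span.

2. Apply Lemma 12 six times, with $n=\tau$, $\rho=0$ and $F_j=f_j=g_j$. Since $(7/8)^6<1/2$, the bound follows.

3. Normalize so that $\min g_0=0$ and $\max g_0=1$, and let $n=\tau_*\lceil\log_24C\rceil$. If $\mu_*g_0\le1/(2C)$, then $g_1\le C\mu_*g_0\le1/2$. Otherwise $g_n\ge P_*^ng_0\ge\mu_*g_0-1/(4C)\ge1/(4C)$. In either case, $n$ steps multiply the span by at most $1-1/(4C)$. Repeat this $\lceil4C\rceil$ times. ∎

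## C. Proof of Theorem 10 (lower bounds)

### C.1 The MDP

Take integers $d\ge2$ and $M\ge d+2$. Put $\ell=M+d+2$ and $\ell'=\ell-(d-1)/2$. The states are the integers modulo $3\ell$. Write $x=i\ell+j$ with $0\le j<\ell$, and call $x$ an **anchor** if $j=0$. There are two actions.

- **Forward** has reward 1. From an anchor it moves uniformly to one of $x-1,\dots,x-d$. From any other state it moves to $x-1$.
- **Backward**, when $2\le j\le M+1$, moves to $(i+2)\ell$ with reward $j-2\ell'<0$. At the other states it is identified with Forward.

For every $\gamma<1$, the optimal policy always moves forward, and $v_*=1/(1-\gamma)$.

We also regard the transitions as acting on the integers. With $\psi(i\ell+j)=i\ell'+j$, each reward equals the expected decrease of $\psi$:
$$r^\pi=\psi-P^\pi\psi.\tag{12}$$

### C.2 Mixing and forgetting times

We show that $\tau$ and $\kappa$ are $O(\ell)$, with constants that depend only on an upper bound for $\ell/d$.

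Fix a policy. Starting from an anchor, the next anchor visited is determined by the policy and differs from the first. The travel time is at most $\ell$, and is uniform on $d$ consecutive integers. A map on three points with no fixed point has exactly one cycle. Hence some anchor $y$ is reached from every state within $3\ell$ steps. The return times to $y$ are independent, identically distributed and at most $3\ell$. Each has an independent summand that is uniform on $d$ consecutive integers.

Consider two copies of the chain. Their first visits to $y$ differ in time by at most $3\ell$. Two return times can be coupled so that, with probability at least $1/2$, they differ by any prescribed integer of size at most $\lfloor d/2\rfloor$. Let $D=\lceil3\ell/\lfloor d/2\rfloor\rceil$. With probability at least $2^{-D}$, the $D$-th returns of the two copies then coincide, at a time at most $3\ell(D+1)$. Therefore $\tau\le3\ell(D+1)2^D$.

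Next, let $(g_t)$ be admissible, with $\min g_0=0$ and $\max g_0=1$. Suppose first that $g_t\le1/2$ at all anchors for $1\le t\le\ell$. Every path reaches an anchor within $\ell-1$ steps, so $g_\ell\le1/2$ everywhere.

Otherwise, for some $t<\ell$ and some anchor $x$, we have $\sum_{i=1}^dg_t(x-i)>d/2$. The terms with $i>d/4$ contribute at least $d/4$. The stationary distribution of $P_*$ satisfies $\mu_*(x-i)=i/(3\ell'd)$, because a lap has mean length $3\ell'$ and visits $x-i$ with probability $i/d$. Hence $\mu_*g_t\ge d/(48\ell)$. After $\tau\lceil\log_2(96\ell/d)\rceil$ further steps, the minimum of $g$ is at least $d/(96\ell)$.

In both cases the span shrinks by a fixed factor in $O(\ell)$ steps. Thus $\kappa=O(\ell)$.

### C.3 A periodic run for γ = 1

Let $H$ be a function on the integers with $H(x+3\ell)=H(x)-1$. Then $v=\psi+3\ell'H$ is a function on the states. By (12),
$$T^\pi v=\psi+3\ell'P^\pi H.$$
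An exact evaluation step therefore replaces $H$ by $\mathbb E[(P^\pi)^RH]$. Here $R=m$ for Modified Policy Iteration, and $\Pr(R=j)=(1-\lambda)\lambda^{j-1}$, $j\ge1$, for λ Policy Iteration. Let $R_1,R_2,\dots$ be independent copies of $R$.

Put $b=-d-1=M+1-\ell$, and define $H_0$ by $H_0=0$ on $[b,b+3\ell)$. For $1\le t\le M$, let $\pi_t$ move backward at the single state $t+1$ and forward elsewhere. Let $H_t$ be the result of the exact evaluation step for $\pi_t$ applied to $H_{t-1}$. We claim that, for $0\le t\le M$,
$$\begin{aligned}&H_t(x)=0&&\text{for }t<x<b+3\ell,\\&0\le1-H_t(x)\le\Pr(R_1+\dots+R_t\le x-b)&&\text{for }b\le x\le t.\end{aligned}\tag{13}$$

This is clear for $t=0$. Assume it for $t-1$. The interval $I_t=[t+1,b+3\ell)$ is closed under $\pi_t$: the state $t+1$ moves to $2\ell$, and the anchors in $I_t$ move to states at least $M+2$. Since $H_{t-1}=0$ on $I_t$, the first line follows.

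The translate $I_t-3\ell$ is also closed. It contains $b-1$, and $H_{t-1}=1$ on it. A walk from $x\in[b,t]$ decreases by at least one at each step until it reaches $b-1$. After $R_t$ steps, it is either in $I_t-3\ell$ or at a point $y$ with $b\le y\le x-R_t\le t-1$. The induction hypothesis gives the second line.

This argument also shows that $(P^{\pi_t})^jH_{t-1}$ does not depend on $j$ for $j\ge\ell$. So the case $m=\infty$ is well defined, and in that case the evaluated vector is a fixed point of $T^{\pi_t}$.

We now check that $\pi_t$ is greedy. At a state $x\in[b,b+3\ell)$ with two distinct actions, Forward leads to $H_{t-1}(x-1)\ge0$. Backward leads to an anchor $y\ge\ell$, where $H_{t-1}(y)\le0$. Forward is therefore greedy everywhere. At $x=t+1$ both quantities are zero, so Backward is greedy there too.

We add no error in the first $M-1$ iterations. At iteration $M$, we add the error that raises $H_M$ to 1 on $[b,M]$. By (13), its span is at most $3\ell\theta$, where
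$$\theta=\Pr(R_1+\dots+R_M\le M+d+1).$$
The resulting function is $H_0(\cdot-\ell)$. The MDP is invariant under translation by $\ell$, so the construction can be repeated forever. Up to additive constants, the run has period $3M$.

### C.4 Passing to γ < 1

Let $(v_k,w_k,\pi_k)$ be the run just built, and let $x_k$ be the state where $\pi_k$ moves backward. Let $\chi_k$ equal $-1$ at the anchors, $-2$ at $x_k-1$ (which is not an anchor), and $0$ elsewhere. Define
$$v'_{k-1}=\frac{v_{k-1}+(1-\gamma)\chi_k}{\gamma}.$$
A discounted backup of $v'_{k-1}$ equals an undiscounted backup of $v_{k-1}+(1-\gamma)\chi_k$. The perturbation favours Backward at $x_k$ and Forward at every other state with two distinct actions. Hence $\pi_k$ is the unique greedy policy for $v'_{k-1}$ in the discounted MDP.

Let $w'_k$ be the result of the exact discounted evaluation step from $v'_{k-1}$. We have $\operatorname{sp}(w'_k-w_k)=O(1-\gamma)$, for the following reasons. For finite $m$ or for $\lambda<1$, the update is a rational function of $\gamma$ with no pole at 1. For $m=\infty$, the identity $w_k=r^{\pi_k}+P_kw_k$ gives
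$$w'_k-w_k=-(1-\gamma)\sum_{j\ge0}\gamma^jP_k^{j+1}w_k,$$
whose span is at most $2\tau(1-\gamma)\operatorname{sp}(w_k)$.

We also have $\operatorname{sp}(v'_k-v_k)=O(1-\gamma)$. By periodicity, these estimates are uniform in $k$. So $(v'_k,\pi_k)$ is a discounted run whose errors $\epsilon'_k=v'_k-w'_k$ satisfy
$$\operatorname{sp}(\epsilon'_k)\le3\ell\theta+A(1-\gamma)\tag{14}$$
for $\gamma$ near 1, where $A>0$ does not depend on $k$ or $\gamma$.

On the closed set $I_t$ we have $0\le\psi\le3\ell$, and (12) gives
$$v^{\pi_t}=\psi-(1-\gamma)\sum_{j\ge0}\gamma^j(P^{\pi_t})^{j+1}\psi\le3\ell.$$
Every $\pi_k$ is a translate of some $\pi_t$ with $t\le M$. For $\gamma$ near 1 and all $k$, it follows that
$$\|v_*-v^{\pi_k}\|_\infty\ge\frac1{1-\gamma}-3\ell\ge\frac1{2(1-\gamma)}.\tag{15}$$

### C.5 Choice of the parameters

*Part 2.* Take $d=2$ and $M=4$, which gives 24 states. For $m\ge2$ we have $R_1+\dots+R_M\ge2M>M+d+1$, so $\theta=0$. With $\epsilon=A(1-\gamma)$, inequalities (14) and (15) give the claim with $c=1/(2A)$.

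*Part 1.* Here $\theta$ is the probability of at least $M$ successes in $M+d+1$ independent trials, each with success probability $1-\lambda$. Hence
$$\theta\le\binom{M+d+1}{M}(1-\lambda)^M.$$
Take $d=\lfloor\beta M\rfloor$. The exponential growth rate in $M$ of the binomial coefficient tends to 0 with $\beta$. We can therefore fix $\beta\in(0,1/2)$, depending only on $\lambda_0$, such that for all large $M$,
$$12\,\ell\binom{M+d+1}{M}\le(1-\lambda_0)^{-M/2}.$$
For $\lambda\ge\lambda_0$, this gives $3\ell\theta\le\frac14(1-\lambda)^{M/2}$.

Set $\epsilon=\frac12(1-\lambda)^{M/2}$. For $\gamma$ near 1, (14) bounds the span of every error by $\epsilon$, and (15) bounds the loss below by $(1-\lambda)^{-M/2}\epsilon/(1-\gamma)$. By Section C.2, $\kappa,\tau\le A'M$ for a constant $A'$ that depends only on $\lambda_0$. Taking $M=\lfloor n/A'\rfloor$ proves the claim for large $n$, with $c=1/(4A')$. ∎
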